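# The Regularization Barrier of Gradient-Guided Diffusion: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2024) showed that iterated gradient guidance of a frozen linear score solves a regularized optimization problem, provided that the regularization weight $\lambda$ exceeds the smoothness $L$ of the concave objective. We prove that this threshold is sharp. For every $\lambda<L$ we give an explicit separable objective in dimension $d$ on which their algorithm keeps a constant relative error until it has run $d/8$ rounds and generated $e^{\Omega(d)}$ samples. The bound holds for every adaptive choice of targets, strength schedules and batch sizes, even when the objective is known in advance. Both orders are attained. The sample cost of a small fixed relative error therefore jumps at $\lambda=L$ from $O(1)$ to $e^{\Theta(d)}$. Quadratic objectives have no such barrier. For them we determine the best squared error with $N$ samples in high dimension: up to logarithms, it is $N^{-(4/\pi)\arctan\sqrt{\lambda/L}}$.

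## 1 Introduction

Guidance steers a pre-trained diffusion model toward an objective without changing its weights. Guo, Yuan, Yang, Chen and Wang [1] turned it into an optimization algorithm. Each round generates a batch, evaluates the gradient of the objective $f$ at the batch mean, and uses that gradient to guide the next batch. For a linear score and a concave $L$-smooth $f$, they proved that the output mean converges to

$$x_\lambda=\arg\max_x\Big\{f(x)-\frac\lambda2\|x-\bar\mu\|_{\bar\Sigma^{-1}}^2\Big\}$$

for any $\lambda>L$. Here $\bar\mu$ and $\bar\Sigma$ are the mean and covariance of the pre-training data, and $x$ ranges over the data subspace.

**Problem and Challenges.** In [1], the restriction on $\lambda$ is interpreted as a fundamental limit of guidance, and it motivates fine-tuning. However, only its sufficiency is proved, for one tuning of the algorithm. The algorithm has new free parameters in every round, and varying step sizes are known to overcome the stability limit of a constant step. Three questions remain. *(i)* Can a better tuning reach $x_\lambda$ for $\lambda<L$, or reach the global maximum? *(ii)* How many rounds and samples does that take? *(iii)* Does the answer depend on the kind of objective?

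Standard lower-bound methods do not settle these questions. Oracle lower bounds tend to zero with the number of rounds, and resisting oracles do not apply to a tuning that knows $f$. Quadratics, the usual hard instances, turn out to have no barrier.

**Scope and Contribution.** We answer the three questions for the algorithm and score class of [1].

- **A sharp threshold.** For each $\lambda<L$, a single explicit objective keeps every tuning a constant relative distance from $x_\lambda$ and from the global maximum, unless it uses both $\Omega(d)$ rounds and $e^{\Omega(d)}$ samples (Theorem 1).
- **Matching upper bounds.** That objective can be solved with $d/2$ rounds and $e^{O(d)}$ samples. Moreover, $e^{O(d)}$ samples suffice for every smooth concave objective (Proposition 2).
- **The exact exponent for quadratics.** On quadratics, every $\lambda>0$ is reachable at a polynomial rate. We identify the optimal exponent (Theorem 2).

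## 2 Related Works

**Theory of Guidance.** The guidance in [1] is related to diffusion posterior sampling [2] and universal guidance [3]. Later work proves reward improvement for general data [4] and analyzes the bias of plug-in guidance [5]. Closest to our setting, Zhang et al. [6] reach the unregularized optimum with a frozen denoiser by using a different update, with a new gradient at each denoising step. Lower bounds are known for sampling reward-tilted distributions [7] and for the number of score queries [8]. In our setting the model is Gaussian and sampling is exact, so those obstructions are absent. We know of no earlier lower bound of constant order for the algorithm of [1].

**Lower Bounds in Smooth Optimization.** Nesterov's bound for linear-span methods [9] applies to the noiseless version of the algorithm. It gives a gap of $\Omega(LR^2/K^2)$ after $K\le(d-1)/2$ rounds, where $R$ is the initial distance to the maximizer. We obtain $\Omega(LR^2)$. Huber functions are standard worst cases for gradient descent [10]. Recent lower bounds for predetermined step schedules [11, 12] concern gradient descent and decay with $K$. Our construction uses many Huber functions with slightly different slopes, and its analysis is a counting argument.

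**Polynomial Methods.** Choosing step sizes through a polynomial is classical [13], and noise amplification by long gradient steps is studied in [14]. Our quadratic analysis borrows the use of complex analysis to trade approximation error against coefficient size. This idea appears in Littlewood-type problems [15], population recovery [16] and numerical analytic continuation [17]. The harmonic measure we use is classical.

## 3 Preliminaries: Gradient Guidance with a Frozen Score

**Score and Guidance.** Let $\alpha(t)=e^{-t/2}$. Score matching over linear functions gives [1, Appendix B]

$$s(x,t)=-\big(\alpha^2\bar\Sigma+(1-\alpha^2)I\big)^{-1}(x-\alpha\bar\mu).$$

Given a vector $g$, a target $y\in\mathbb R$ and a bounded measurable schedule $\beta$, the guidance is

$$\mathtt G(x,t)=-\beta(t)\nabla_x\big(y-g^\top\hat x_0(x,t)\big)^2,\qquad \hat x_0=\alpha^{-1}\big(x+(1-\alpha^2)s\big).$$

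A sample is the time-$T$ value of

$$\mathrm dX_t=\big[\tfrac12X_t+s(X_t,T-t)+\mathtt G(X_t,T-t)\big]\mathrm dt+\mathrm dW_t,\qquad X_0\sim\mathcal N(0,I).$$

As in [1], upper bounds refer to the limit $T\to\infty$. The lower bounds also hold for finite $T$.

**Algorithm 1** (from [1]). For $k=0,\dots,K-1$:

1. Generate $B_k$ independent samples, guided with $g=g_{k-1}$. Round $0$ is unguided.
2. Compute their mean $z_k$ and set $g_k=\nabla f(z_k)$.

Return the model guided with $g_{K-1}$. Its mean is $\mu_K$, and the sample cost is $N_K=B_0+\dots+B_{K-1}$.

**Definition 1 (Tuning Rule).** A tuning rule chooses $y$, $\beta(\cdot)$, $T$ and the batch size anew in each round, and chooses the parameters of the returned model. Its choices may depend on all of $f$, on all earlier samples, and on independent randomness.

**Assumption 1 (Standardized Data).** The data lie in $\mathbb R^d$, with $\bar\mu=0$ and $\bar\Sigma=I$.

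We make this assumption throughout. For lower bounds it is a choice of instance, and it includes $\mathcal N(0,I)$ data, for which the linear score is exact. Our upper bounds use only the output law computed in [1, Appendix B]. That law is affine equivariant, so they extend to any covariance by whitening on the data subspace.

**Notations.** Norms are Euclidean, and $L$-smooth means that $\nabla f$ is $L$-Lipschitz. If $f$ has a unique maximizer $x^*$, then $x_\lambda$ at $\lambda=0$ means $x^*$. Let $\operatorname{clip}_b(u)=\max\{-b,\min\{u,b\}\}$. The Huber function $\psi_b$ is defined by $\psi_b(0)=0$ and $\psi_b'=\operatorname{clip}_b$.

## 4 A Primer on the Barrier

### 4.1 Tuning Controls One Scalar per Round

**Lemma 1 (Reduction to a Recursion).**

*(a) Under any tuning rule, a run of $K$ rounds satisfies*

$$z_0=\frac{\zeta_0}{\sqrt{B_0}},\qquad z_{k}=\eta_{k-1}\nabla f(z_{k-1})+\frac{\zeta_{k}}{\sqrt{B_{k}}}\quad(0<k<K),\qquad \mu_K=\eta_{K-1}\nabla f(z_{K-1}),\tag{1}$$

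*for some real random variables $\eta_k$. Each $\zeta_k\sim\mathcal N(0,I)$ is independent of the history before batch $k$ is drawn, and does not depend on $K$.*

*(b) For any $g$ and any prescribed $\eta\in\mathbb R$, the parameters can be chosen so that guided samples are Gaussian with mean $\eta g$ and covariance between $I/2$ and $I$.*

The proof is in Appendix A. The tuning in [1] prescribes the step $\eta=1/\lambda$. The map $\nabla f/\lambda$ fixes $x_\lambda$ and is $(L/\lambda)$-Lipschitz. For $\lambda>L$ and batches of size $B$, this gives

$$\mathbb E\|\mu_K-x_\lambda\|\le (L/\lambda)^K\|x_\lambda\|+\frac{L}{\lambda-L}\sqrt{d/B}.\tag{2}$$

We measure errors relative to $\sqrt d$, the root-mean-square norm of the data. If $\|x_\lambda\|\le\sqrt d$, then by (2) any fixed relative error costs a number of samples independent of $d$. This also holds at $\lambda=L$, because strong concavity gives $\|x_{\lambda'}-x_L\|\le(1-L/\lambda')\|x_L\|$ for $\lambda'>L$.

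### 4.2 More Rounds Do Not Close the Gap

The obstruction is already present with infinite batches.

**Proposition 1 (A Constant Gap without Noise).** *Let $f(x)=-L\sum_{j=1}^d\psi_{b_j}(x_j-1)$ with $b_j=(1+j/d)/8$, and let $R=\|x^*\|=\sqrt d$. For all real $\eta_0,\dots,\eta_{K-1}$, recursion (1) with $\zeta_k=0$ satisfies*

$$f(x^*)-f(\mu_K)\ge\Big(1-\frac{3K}{d}\Big)\frac{LR^2}{600}.$$

A single round with $\eta_0=1/L$ is a gradient step, and has gap at most $LR^2/6$ on every concave $L$-smooth objective [10]. In the worst case, then, $d/6$ perfectly tuned rounds improve on one round by only a constant factor.

To see the mechanism, run (1) backward from an accurate output. The gradient coordinates are small, so the steps must be large, and inverting a large step is a contraction. Coordinates that remain in the quadratic part of their Huber function are therefore confined to geometrically shrinking intervals. Every coordinate must eventually leave that part, because the run started at zero. When it leaves, the interval constrains its slope $b_j$. The intervals have small total length, so they account for few of the slopes. Lemma 2 in Appendix A makes this precise.

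## 5 Gradient-Guided Diffusion Has a Sharp Threshold at $\lambda=L$

### 5.1 Passing the Threshold Takes Exponentially Many Samples

Fix $0\le\lambda<L$ and $d=2n$, and put $\tau=1-\lambda/L$. Define

$$f(x)=-L\Big[\kappa\sum_{j=1}^n\psi_{b_j}(x_j-1)+\frac12\sum_{j=n+1}^{2n}x_j^2\Big],\qquad \kappa=1-\frac\tau2,\quad b_j=\frac12-\frac\tau8+\frac{\tau j}{16n}.\tag{3}$$

This function is concave and $L$-smooth. Its unique maximizer has norm $R=\sqrt n$.

**Theorem 1 (The Regularization Barrier).** *Let $\varepsilon=2^{-15}\tau^3$. Run Algorithm 1 on (3) with any tuning rule. With probability at least $1-(d+4)e^{-\tau d/32}$, every $K\ge1$ such that*

$$K<d/8\qquad\text{or}\qquad N_K\le e^{\tau d/32}$$

*satisfies*

$$\min_{0\le\lambda'\le\lambda}\|\mu_K-x_{\lambda'}\|>\varepsilon R\qquad\text{and}\qquad f(x^*)-f(\mu_K)>\tfrac14\varepsilon^2LR^2.$$

**Proof Sketch.** The last $n$ coordinates record the sampling noise. Each new noise vector is nearly orthogonal to the current state, so a scalar step cannot cancel it. An accurate output therefore bounds the noise of every batch, after amplification by all later steps. This lets us apply the backward count of Section 4.2 to the first $n$ coordinates. The count forces each of the last $n/4$ steps to be expanding, so the batch that precedes them must be exponentially large. The full proof is in Appendix B.

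**Remarks.**

**(1)** For $\lambda<L$, no tuning admits a guarantee $\|\mu_K-x_\lambda\|^2\le(d+R^2)\,r(K)$ with a dimension-free rate $r(K)\to0$, whatever its batch sizes. The theorem also covers adaptive stopping, since it holds for all the stated $K$ simultaneously.

**(2)** By strong concavity, the gap in the regularized objective is at least $\lambda\varepsilon^2R^2/2$. The one-sided requirement $f(\mu_K)\ge f(x_\lambda)-o(LR^2)$ is weaker than convergence to $x_\lambda$. Since $f(x^*)-f(x_\lambda)\le\lambda R^2/2$, the instance with $\tau=1$ rules it out too when $\lambda/L$ is below a small constant. We do not determine the exact threshold for that weaker requirement.

**(3)** The theorem concerns Algorithm 1, which guides with the latest gradient only. Suppose one guides with the running average $\bar g_k=(L\bar g_{k-1}+\lambda g_k)/(L+\lambda)$, where $\bar g_{-1}=0$, and takes $\eta=1/\lambda$. The noiseless recursion becomes gradient ascent on the regularized objective, and converges for every $\lambda>0$. Thus memory of past gradients removes the barrier. In [1], fine-tuning supplies that memory.

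### 5.2 Both Orders Are Attained

**Proposition 2 (Matching Upper Bounds).**

*(a) For objective (3) and any $\lambda'\in[0,\lambda]$, there is a tuning with $K=d/2$ rounds and batches of size $B$ such that*
$$\mathbb E\|\mu_K-x_{\lambda'}\|\le2\cdot6^{d/2}\sqrt{d/B}.$$

*(b) Let $0<\lambda\le L$ and $0<\epsilon\le1$. There is a tuning and stopping rule, accessing $f$ only through the queried gradients, with the following property. For every concave $L$-smooth $f$ with $\|x_\lambda\|\le\sqrt d$, it attains $\|\mu_K-x_\lambda\|\le\epsilon\sqrt d$ with*
$$\mathbb EN_K\le\big(140L^2/(\lambda^2\epsilon)\big)^d.$$

For fixed $\lambda/L>0$ and a sufficiently small fixed relative error, the worst-case sample cost is therefore $O(1)$ when $\lambda\ge L$, and $e^{\Theta(d)}$ when $\lambda<L$.

## 6 Quadratic Objectives Pass the Threshold at a Polynomial Cost

When $\nabla f(x)=a-Hx$, recursion (1) evaluates a polynomial in $H$ by Horner's rule. Any polynomial with nonzero coefficients can be obtained, so the only obstacle is sampling noise.

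**Theorem 2 (The Optimal Exponent for Quadratics).** *Let $0<\lambda<L$ and*

$$\gamma=\frac4\pi\arctan\sqrt{\lambda/L}\in(0,1).$$

*There is a constant $C$, depending only on $\lambda/L$, such that the following hold for every integer $N\ge C$.*

*(a) There are prescribed steps and batch sizes, depending only on $\lambda$, $L$ and $N$, with $K\le C\log^2N$ and $N_K\le N$, such that every concave $L$-smooth quadratic satisfies*

$$\mathbb E\|\mu_K-x_\lambda\|^2\le CN^{-\gamma}\big(\|x_\lambda\|^2+d\log^2N\big).$$

*(b) For every even $d\ge C\log^2N$, there is a concave $L$-smooth quadratic with $\|x_\lambda\|^2=d/2$ for which the following holds. Under any tuning rule, with probability at least $1-4/N$, every $K$ with $N_K\le N$ satisfies*

$$\|\mu_K-x_\lambda\|^2\ge\frac{d\,N^{-\gamma}}{C\log^4N}.$$

**Proof Sketch.** Take $L=1$. The bias is $-r(H)x_\lambda$ for a polynomial $r$ with $r(-\lambda)=1$. Relative error $\epsilon$ requires roughly $|r|\le\epsilon$ on $[0,1]$. Controlling the noise requires roughly $|r|\le\epsilon\sqrt N$ on the unit disc. In the disc slit along $[0,1]$, the harmonic measure of the circle seen from $-\lambda$ is $\gamma$. This gives $1\lesssim\epsilon N^{\gamma/2}$. The functions $\cos(\nu\operatorname{artanh}\sqrt z)$ attain this trade-off. The full proof is in Appendix C.

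**Remarks.**

**(1)** The exponent tends to the parametric value $1$ as $\lambda\uparrow L$. It equals $2/3$ at $\lambda=L/3$, and is asymptotic to $(4/\pi)\sqrt{\lambda/L}$ as $\lambda\downarrow0$.

**(2)** Since $\lambda$ can be arbitrarily small, Algorithm 1 can approach the global maximum of a concave quadratic that has one, without fine-tuning. The objective simulated in [1, Section 7.1] is quadratic. In the linear-score model, a persistent gap on that objective is a consequence of the tuning.

## 7 Conclusion

The threshold $\lambda=L$ in [1] is exactly where iterated gradient guidance stops being efficient on smooth concave objectives. Below it, the worst-case sample cost is exponential in the dimension, while quadratics retain a polynomial rate with an explicit exponent. We have not optimized the constants or the factor $\tau^3$ in Theorem 1. We leave open the corresponding threshold when the guidance may combine the last $m$ gradients.

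## Appendix A: Additional Materials for Section 4

In all proofs we take $L=1$. Dividing $f$ and $\lambda$ by $L$ preserves $x_\lambda$ and only rescales the steps in (1).

### A.1 Proof of Lemma 1

*(a)* Under Assumption 1, we have $s(x,t)=-x$ and $\hat x_0=\alpha x$. Hence

$$\mathtt G(x,t)=2\beta\alpha\,(y-\alpha g^\top x)\,g.$$

Suppose $g\ne0$, and let $\Pi$ be the orthogonal projection onto $g^\perp$. Then $\mathrm d\Pi X_t=-\frac12\Pi X_t\,\mathrm dt+\Pi\,\mathrm dW_t$, and this process starts in its stationary law. So, given the history, $\Pi X_T$ is standard Gaussian on $g^\perp$ for every choice of parameters. In particular, the mean of the guided model is a multiple of $g$.

For batch $k$, set $\zeta_k=\sqrt{B_k}\,\Pi z_k+\chi_kg/\|g\|$, where $\chi_k$ is an independent standard normal scalar. Given the history, $\zeta_k\sim\mathcal N(0,I)$. Moreover, $z_k-\zeta_k/\sqrt{B_k}$ is a multiple of $g$. If $g=0$ or $k=0$, there is no guidance, and we take $\zeta_k=\sqrt{B_k}\,z_k$.

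*(b)* For $\sigma>0$, choose $\beta=\frac12\big(\sigma^2+(1-\alpha^2)\|g\|^2\big)^{-1}$. By [1, Appendix B], the output law as $T\to\infty$ is

$$\mathcal N\Big(\frac{y\,g}{\sigma^2+\|g\|^2},\ I-\frac{gg^\top}{\sigma^2+\|g\|^2}\Big).$$

Take $\sigma^2=1+\|g\|^2$ and $y=\eta(\sigma^2+\|g\|^2)$. ∎

### A.2 Counting Accurate Coordinates

The next lemma is deterministic. Its index $i$ counts rounds backward from the output.

**Lemma 2 (Backward Counting).** *Let $0<b_1<\dots<b_n\le\bar b$ have consecutive gaps at least $\Delta>0$. Let $v\ge1-\bar b$ and $\delta>0$, and assume that*

$$q:=(1-\bar b-\delta)/\bar b>1.$$

*Let $t_0,\dots,t_{K-1}$ be real, and put $\Gamma_i=|t_0\cdots t_{i-1}|$, with $\Gamma_0=1$. Suppose that real numbers $M_{i,j}$ and $\xi_{i,j}$ satisfy*

$$M_{K,j}=0,\qquad M_{i,j}=t_i\operatorname{clip}_{b_j}(1-M_{i+1,j}-\xi_{i,j})\quad(0\le i<K).$$

*Define*

$$J=\Big\{j:\ |M_{0,j}-v|+\sum_{i<K}\Gamma_{i+1}|\xi_{i,j}|\le\delta\Big\}.$$

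*Then there is an integer $0\le i_*\le K$ such that*

$$\Gamma_{i_*}\ge q^{i_*}\qquad\text{and}\qquad |J|\le i_*+\frac{2\delta}{\Delta(q-1)}.$$

*Proof.* Call $j$ *saturated at depth $i$* if $|1-M_{i+1,j}-\xi_{i,j}|\ge b_j$. For $0\le i\le K$, let $J_i$ consist of those $j\in J$ that are not saturated at any depth less than $i$. Thus $J_0=J$.

**Step 1: the steps are large.** We show by induction on $i$ that $j\in J_i$ implies

$$M_{i,j}\ge1-\bar b-\delta,\qquad i<K,\qquad |t_0|,\dots,|t_i|\ge q.\tag{4}$$

For $i=0$, the first inequality follows from $M_{0,j}\ge v-\delta$. For $i\ge1$, the induction hypothesis gives $\Gamma_i\ge1$, and hence $|\xi_{i-1,j}|\le\delta$. The first inequality then follows because $j$ is not saturated at depth $i-1$.

In both cases $M_{i,j}>0$, so $i\ne K$. Finally, $M_{i,j}\le|t_i|\bar b$ gives $|t_i|\ge q$. This proves (4).

Let $i_*$ be the first index with $J_{i_*}=\emptyset$. By (4), $i_*\le K$ and $\Gamma_i\ge q^i$ for all $i\le i_*$.

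**Step 2: unsaturated coordinates stay together.** Set $v_0=v$ and $v_{i+1}=1-v_i/t_i$ for $i<i_*$. These numbers do not depend on $j$. If $j\in J_{i+1}$, then $M_{i+1,j}=1-M_{i,j}/t_i-\xi_{i,j}$. Therefore

$$\Gamma_{i+1}|M_{i+1,j}-v_{i+1}|\le\Gamma_i|M_{i,j}-v_i|+\Gamma_{i+1}|\xi_{i,j}|.$$

Summing and using the definition of $J$ gives $\Gamma_i|M_{i,j}-v_i|\le\delta$ for every $j\in J_i$.

**Step 3: few coordinates saturate at each depth.** If $j\in J_i\setminus J_{i+1}$, then saturation and positivity give $M_{i,j}=|t_i|b_j$. By Step 2,

$$\big|b_j-v_i/|t_i|\big|\le\delta/\Gamma_{i+1}\le\delta q^{-(i+1)}.$$

At most $1+2\delta q^{-(i+1)}/\Delta$ indices $j$ satisfy this inequality. Summing over $i<i_*$ proves the lemma. ∎

### A.3 Proof of Proposition 1

Apply Lemma 2 with $n=d$, $\bar b=1/4$, $\Delta=1/(8d)$, $v=1$, $\xi=0$ and $t_i=\eta_{K-1-i}$. Then $M_{0,j}=\mu_{K,j}$. For $0<\delta\le1/10$ we have $q=3-4\delta$, and hence

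$$\#\{j:|\mu_{K,j}-1|\le\delta\}\le K+\frac{8\delta d}{1-2\delta}\le K+10\delta d.$$

Since $b_j>1/10$, we have $\psi_{b_j}(u)\ge\frac12\min\{|u|,1/10\}^2$. Thus

$$f(x^*)-f(\mu_K)\ge\int_0^{1/10}\delta\,(d-K-10\delta d)\,\mathrm d\delta=\frac{d-3K}{600}.\qquad∎$$

## Appendix B: Additional Materials for Section 5

Write $x=(x^{(1)},x^{(2)})\in\mathbb R^n\times\mathbb R^n$. For a run of $K$ rounds, put

$$c_i=\eta_{K-1}\eta_{K-2}\cdots\eta_{K-1-i}\qquad(0\le i<K).$$

### B.1 Sampling Noise Cannot Be Cancelled

**Lemma 3.** *Suppose that $(\nabla f(x))^{(2)}=-x^{(2)}$ for all $x$. Let $\theta\in[3/4,1)$, and let $\bar K\ge1$ be an integer. Under any tuning rule, with probability at least $1-4\bar Ke^{-n(1-\theta)/2}$, all $0\le i<K\le\bar K$ satisfy*

$$\|\zeta_{K-1-i}^{(1)}\|\le\tfrac32\sqrt n,\qquad \frac{|c_i|}{\sqrt{B_{K-1-i}}}\le2\theta^{-(i+1)}\frac{\|\mu_K^{(2)}\|}{\sqrt n}.$$

*Proof.* Let $w_k=z_k^{(2)}$ and $w_{-1}=0$. Consider the event that, for every $k<\bar K$,

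$$\|\zeta_k^{(1)}\|\le\tfrac32\sqrt n,\qquad \|\zeta_k^{(2)}\|\ge\tfrac12\sqrt n,\qquad |\langle w_{k-1},\zeta_k^{(2)}\rangle|\le\sqrt{1-\theta^2}\,\|w_{k-1}\|\,\|\zeta_k^{(2)}\|.$$

The Chernoff bound for a $\chi_n^2$ tail beyond $un$ is $(ue^{1-u})^{n/2}$. Taking $u=9/4$ and $u=1/4$ shows that each of the first two conditions fails with probability at most $e^{-n/5}$.

A uniform unit vector $U\in\mathbb R^n$ satisfies $\mathbb P(U_1\ge u)\le e^{-nu^2/2}$ for $0\le u<1$ [18]. Since $\zeta_k$ is independent of $w_{k-1}$, the third condition fails with probability at most $2e^{-n(1-\theta)/2}$. As $(1-\theta)/2\le1/8$, a union bound gives the stated probability.

If the cosine of the angle between two vectors has absolute value at most $\sqrt{1-\theta^2}$, then their sum has norm at least $\theta$ times the norm of either one. Applying this to $w_k=-\eta_{k-1}w_{k-1}+\zeta_k^{(2)}/\sqrt{B_k}$ gives

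$$\|w_k\|\ge\theta|\eta_{k-1}|\,\|w_{k-1}\|\quad(k\ge1),\qquad \|w_k\|\ge\frac{\theta\sqrt n}{2\sqrt{B_k}}\quad(k\ge0).$$

Since $\mu_K^{(2)}=-\eta_{K-1}w_{K-1}$, we conclude that

$$\|\mu_K^{(2)}\|\ge|c_i|\,\theta^i\|w_{K-1-i}\|\ge\frac{|c_i|\,\theta^{i+1}\sqrt n}{2\sqrt{B_{K-1-i}}}.\qquad∎$$

### B.2 Proof of Theorem 1

**The targets.** For $0\le\lambda'\le\lambda=1-\tau$,

$$\frac{\lambda'}{\kappa+\lambda'}\le\frac{1-\tau}{2-3\tau/2}\le\frac12-\frac\tau8<b_1.$$

The first-order condition therefore gives $x_{\lambda'}=(v\mathbf 1,0)$, where $v=\kappa/(\kappa+\lambda')\in[\frac12+\frac\tau8,1]$.

**The good event.** Apply Lemma 3 with $\theta=1-\tau/4$ and $\bar K=\lfloor\max\{d/8,e^{\tau d/32}\}\rfloor$. The failure probability is at most

$$4\big(d/8+e^{\tau d/32}\big)e^{-\tau d/16}\le(d+4)e^{-\tau d/32}.$$

Every $K$ in the theorem is at most $\bar K$, because $K\le N_K$. Work on the event of Lemma 3, and suppose that one of the two conclusions fails for such a $K$.

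**Consequences of accuracy.** For some $v\in[\frac12+\frac\tau8,1]$ we then have

$$\frac1n\sum_{j\le n}|\mu_{K,j}-v|\le\varepsilon,\qquad\|\mu_K^{(2)}\|\le\varepsilon\sqrt n.\tag{5}$$

If the distance conclusion fails, this follows from Cauchy–Schwarz. If the value conclusion fails, take $v=1$. The second inequality is then immediate from (3). For the first, use $\kappa\ge1/2$, $\psi_{b_j}\ge\psi_{b_1}$ and Jensen's inequality to get

$$\psi_{b_1}\Big(\frac1n\sum_{j\le n}|\mu_{K,j}-1|\Big)\le\frac{\varepsilon^2}2=\psi_{b_1}(\varepsilon).$$

**Applying the count.** For $0\le i<K$ and $j\le n$, set

$$t_i=\kappa\eta_{K-1-i},\qquad M_{i,j}=\eta_{K-1-i}\,\partial_jf(z_{K-1-i}),\qquad \xi_{i,j}=\frac{\zeta_{K-1-i,j}}{\sqrt{B_{K-1-i}}},$$

and set $M_{K,j}=0$. By (1), these satisfy the recursion in Lemma 2, with $M_{0,j}=\mu_{K,j}$ and $\Gamma_{i+1}=\kappa^{i+1}|c_i|$. Lemma 3 and (5) give

$$\frac{\Gamma_{i+1}}{\sqrt{B_{K-1-i}}}\le2\varepsilon(\kappa/\theta)^{i+1}.\tag{6}$$

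We also have $\frac1n\sum_{j\le n}|\zeta_{k,j}|\le\frac32$ for $k<K$, and $\sum_{i\ge0}(\kappa/\theta)^{i+1}=\kappa/(\theta-\kappa)\le4/\tau$. Hence, with $\delta=\tau^2/1024$,

$$\frac1n\sum_{j\le n}\Big(|M_{0,j}-v|+\sum_{i<K}\Gamma_{i+1}|\xi_{i,j}|\Big)\le\varepsilon+\frac{12\varepsilon}\tau\le\frac\delta2.$$

Markov's inequality gives $|J|\ge n/2$.

Now take $\bar b=\frac12-\frac\tau{16}$ and $\Delta=\tau/(16n)$ in Lemma 2. We have $v\ge1-\bar b$. Since $\delta\le\tau/16$,

$$q\ge(1-\tau/8)^{-1}\ge e^{\tau/8}\ge1+\tau/8.$$

The lemma yields

$$\frac n2\le i_*+\frac{256\,\delta n}{\tau^2}=i_*+\frac n4.$$

Thus $K\ge i_*\ge d/8$. Moreover, (6) with $i=i_*-1$ gives

$$N_K\ge B_{K-i_*}>\Gamma_{i_*}^2\ge e^{\tau i_*/4}\ge e^{\tau d/32}.$$

These two inequalities contradict the assumption on $K$. ∎

### B.3 Proof of Proposition 2

*(a)* Write $x_{\lambda'}=(v\mathbf 1,0)$ and put $b_0=1-v$. Using Lemma 1(b), prescribe the steps

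$$\eta_k=\frac{1-b_{n-k-1}}{\kappa\,b_{n-k}}\qquad(0\le k<n).$$

They lie in $(0,6)$, since $\kappa\ge1/2$ and $b_1\ge3/8$. Let $u_0=0$ and $u_{k+1}=\eta_k\nabla f(u_k)$ be the noiseless iterates. Their second block is zero. We claim that

$$\partial_jf(u_k)=\kappa\min\{b_j,b_{n-k}\}\qquad(1\le j\le n,\ 0\le k<n).$$

This holds for $k=0$. If it holds for $k$, then

$$u_{k+1,j}=(1-b_{n-k-1})\frac{\min\{b_j,b_{n-k}\}}{b_{n-k}}.\tag{7}$$

Suppose that $k+1<n$. For $j\ge n-k$, we get $1-u_{k+1,j}=b_{n-k-1}<b_j$. For $j<n-k$, we get $1-u_{k+1,j}\ge b_{n-k-1}\ge b_j$. This proves the claim for $k+1$.

Taking $k=n-1$ in (7) gives $u_n=x_{\lambda'}$. Each round is a $6$-Lipschitz map, and each batch adds noise of expected norm at most $\sqrt{d/B}$. The expected final error is therefore at most $\sum_{i=1}^n6^i\sqrt{d/B}\le2\cdot6^n\sqrt{d/B}$.

*(b)* Use batches of size one and prescribe $\eta=0$, until a sample $z$ satisfies

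$$\|\nabla f(z)-\lambda z\|\le\lambda^2\epsilon\sqrt d.$$

Then return the model with mean $\nabla f(z)/\lambda$. Strong concavity of the regularized objective gives $\|z-x_\lambda\|\le\lambda\epsilon\sqrt d$. Since $\nabla f/\lambda$ fixes $x_\lambda$, the output error is at most $\epsilon\sqrt d$.

Let $\varrho=\lambda^2\epsilon/2$. The stopping test succeeds throughout the cube $x_\lambda+[-\varrho,\varrho]^d$, which lies in the ball of radius $2\sqrt d$ about the origin. Given the history, each sample is a centered Gaussian with covariance between $I/2$ and $I$. Its density on the cube is thus at least $(2\pi)^{-d/2}e^{-4d}$. Each round stops with conditional probability at least

$$\Big(\frac{2\varrho}{\sqrt{2\pi}\,e^4}\Big)^d\ge(\varrho/70)^d,$$

which gives the bound on $\mathbb EN_K$. ∎

## Appendix C: Additional Materials for Section 6

Here $C$ denotes a constant that depends only on $\lambda\in(0,1)$ and may change between occurrences. We assume $N$ is large in terms of $\lambda$.

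Let $\nabla f(x)=a-Hx$ with $0\preceq H\preceq I$, so that $a=(\lambda I+H)x_\lambda$. Write $\xi_0=z_0$ and $\xi_k=z_k-\eta_{k-1}\nabla f(z_{k-1})$. Unrolling the recursion gives

$$\mu_K=p(H)(\lambda I+H)x_\lambda+\sum_{i<K}c_i(-H)^{i+1}\xi_{K-1-i},\qquad p(z)=\sum_{i<K}c_i(-z)^i.\tag{8}$$

### C.1 Proof of Theorem 2(a)

**An extremal function.** Let $\nu=\lceil\frac2\pi\log N\rceil$, $\rho=1-1/\nu$ and $K=\nu^2$. Define

$$\Phi(z)=\cos\big(\nu\operatorname{artanh}\sqrt z\big).$$

This is an even function of $\sqrt z$, so it is holomorphic on the unit disc. On $[0,1)$ we have $|\Phi|\le1$. On the whole disc we have $|\Phi|\le e^{\pi\nu/4}$, because $|\operatorname{Im}\operatorname{artanh}u|<\pi/4$ for $|u|<1$.

Next, $\Phi(-\rho\lambda)=\cosh(\nu\arctan\sqrt{\rho\lambda})$ and $\arctan\sqrt{\rho\lambda}\ge\pi\gamma/4-1/\nu$. Hence

$$\delta:=1/\Phi(-\rho\lambda)\le2e\,N^{-\gamma/2}.$$

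Put $A=\delta e^{\pi\nu/4}$. Then $1\le A\le C\delta\sqrt N$.

**The polynomial.** The function

$$Q(z)=\frac{1-\delta\Phi(\rho z)}{\lambda+z}=\sum_{i\ge0}Q_iz^i$$

is holomorphic for $|z|<1/\rho$ and has real coefficients. For $1\le|z|<1/\rho$, it satisfies $|Q|\le2A/(1-\lambda)$. Parseval's identity and Cauchy's estimate give

$$\sum_iQ_i^2\le CA^2,\qquad|Q_i|\le CA\rho^i.$$

On $[0,1]$, the terms with $i\ge K$ contribute at most

$$CA\nu e^{-\nu}=C\delta\nu e^{-(1-\pi/4)\nu}\le C\delta.$$

Drop these terms, and perturb any zero coefficient among the first $K$ by a sufficiently small amount. The resulting polynomial $p(z)=\sum_{i<K}p_iz^i$ has all $p_i\ne0$ and satisfies

$$\sup_{h\in[0,1]}|1-(\lambda+h)p(h)|\le C\delta,\qquad\sum_ip_i^2\le C\delta^2N.$$

**The tuning.** Using Lemma 1(b), prescribe $\eta_{K-1}=p_0$ and $\eta_{K-1-i}=-p_i/p_{i-1}$ for $1\le i<K$. Use batches of size $B=\lfloor N/K\rfloor$. Then $c_i=(-1)^ip_i$, so (8) holds with this $p$. The $\xi_k$ are martingale differences with conditional covariance at most $I/B$. Therefore

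$$\mathbb E\|\mu_K-x_\lambda\|^2\le C\delta^2\|x_\lambda\|^2+\frac dB\sum_ip_i^2\le CN^{-\gamma}\big(\|x_\lambda\|^2+d\log^2N\big).\qquad∎$$

### C.2 Auxiliary Lemma

The following is a case of the classical two-constants theorem.

**Lemma 4.** *Let $u>0$ and $A\ge1$. Suppose a polynomial $r$ satisfies $|r|\le u$ on $[0,1]$ and $|r|\le uA$ on the closed unit disc. Then, for $0<x<1$,*

$$|r(-x)|\le uA^{(4/\pi)\arctan\sqrt x}.$$

*Proof.* On the disc slit along $[0,1)$, take $\sqrt z$ in the upper half-plane and let $\omega(z)=\frac4\pi\operatorname{Im}\operatorname{artanh}\sqrt z$. This function is bounded and harmonic. It tends to $0$ on the slit and to $1$ on the circle, except at $z=1$.

The function $\log|r|-\log u-\omega\log A$ is subharmonic and bounded above. Its upper limit is nonpositive at every boundary point other than $1$. The maximum principle for such functions allows finitely many exceptional boundary points [19, Section 3.6], so the function is nonpositive throughout the slit disc. Finally, $\omega(-x)=\frac4\pi\arctan\sqrt x$. ∎

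### C.3 Proof of Theorem 2(b)

**The instance.** Let $\ell=\log N$, $\theta=1-1/\ell$ and $m=\lceil\ell^2\rceil$. We may assume that $n=d/2\ge4m$, $\theta\ge3/4$ and $\theta^2>\lambda$. Consider the $4m$ nodes

$$\frac{\theta^2}2\Big(1+\cos\frac{(2l-1)\pi}{8m}\Big),\qquad l=1,\dots,4m.$$

Choose $h_1,\dots,h_n$ among them so that each node occurs at least $n/(8m)$ times. Let $H=\operatorname{diag}(h_1,\dots,h_n)\oplus I_n$, and choose $a$ so that $x_\lambda=(\mathbf 1,0)$.

Lemma 3 with $\bar K=N$ fails with probability at most $4Ne^{-n/(2\ell)}\le4/N$. Work on its event. Fix $K$ with $N_K\le N$, and put

$$\epsilon=\max\big\{\|\mu_K-x_\lambda\|/\sqrt n,\ N^{-1/2}\big\}.$$

Lemma 3 gives

$$|c_i|\le2\epsilon\,\theta^{-(i+1)}\sqrt{B_{K-1-i}}.\tag{9}$$

**A bound on the disc.** For $|z|\le\theta^2$, inequality (9) implies $|c_iz^i|\le3\epsilon\sqrt N\theta^i$. Let $\tilde p$ consist of the terms of $p$ of degree less than $m$. Since $\theta^m\le1/N$, on this disc we have

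$$|\tilde p|\le3\epsilon\ell\sqrt N,\qquad|p-\tilde p|\le3\epsilon\ell/\sqrt N\le\epsilon.$$

Define $r(z)=1-(\lambda+z)\tilde p(z)$. It has degree at most $m$ and satisfies

$$r(-\lambda)=1,\qquad|r(z)|\le7\epsilon\ell\sqrt N\quad(|z|\le\theta^2).\tag{10}$$

**A bound on the interval.** By (9) and $h_j\le\theta^2$, the first block of the noise sum in (8) has norm at most

$$\sum_{i\ge0}2\epsilon\,\theta^{i+1}\cdot\tfrac32\sqrt n\le3\epsilon\ell\sqrt n.$$

The first block of (8) therefore gives

$$\Big(\frac1n\sum_{j\le n}r(h_j)^2\Big)^{1/2}\le\epsilon+3\epsilon\ell+2\epsilon\le6\epsilon\ell.$$

It follows that $|r|\le6\epsilon\ell\sqrt{8m}$ at every node.

The function $S(\phi)=r\big(\theta^2(1+\cos\phi)/2\big)$ is a trigonometric polynomial of degree at most $m$. Bernstein's inequality gives $\|S'\|_\infty\le m\|S\|_\infty$. Every $\phi\in[0,\pi]$ lies within $\pi/(8m)$ of a node angle, so $\|S\|_\infty$ is at most $(1-\pi/8)^{-1}$ times the largest value of $|r|$ at a node. Thus

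$$|r(h)|\le C\epsilon\ell^2\qquad(0\le h\le\theta^2).\tag{11}$$

**Combining the bounds.** Apply Lemma 4 to $z\mapsto r(\theta^2z)$, with $A=\sqrt N$ and $x=\lambda/\theta^2$. By (10) and (11),

$$1\le C\epsilon\ell^2N^{(2/\pi)\arctan(\sqrt\lambda/\theta)}\le C\epsilon\ell^2N^{\gamma/2}.$$

The last step uses $\arctan(\sqrt\lambda/\theta)\le\arctan\sqrt\lambda+2/\ell$. Hence $\epsilon\ge N^{-\gamma/2}/(C\ell^2)$. Since $\gamma<1$, this exceeds $N^{-1/2}$ for large $N$. So $\epsilon=\|\mu_K-x_\lambda\|/\sqrt n$, and squaring proves the claim. ∎
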